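# Limits of Sequential Bounding Methods for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential bounding brackets the optimal value of a two-stage stochastic linear program by partitioning the support and bounding the dual variables on each cell. We determine how much can be gained over bounds that use a single cell. We assume that the dual feasible set is bounded and that only the right hand side is random. Its $d$ random entries are independent and satisfy a condition met by all log-concave densities. Let $\kappa$ be the largest product of a dual variable's range and the scale of the corresponding entry. The one-cell error can be of order $\kappa d$.

On every instance, $\nu$ cells of any shape with global dual bounds improve the one-cell optimized outcomes bound of Gose and Denton by at most $\kappa\ln\nu$. The constant is best possible. With rectangular cells, even exact dual bounds for each cell and arbitrary restricted recourse cannot bring the upper bound more than $\kappa\ln\nu$ below the optimal value under worst-case dependence.

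We also treat every upper bound certified by convexity, global dual bounds and $\nu$ evaluations of the recourse function. For log-concave densities and evaluations spread over at most $4R$ scale lengths, the improvement on optimized outcomes is
$$O\Big(\kappa\min\Big\{\nu,\ d,\ R\sqrt{d\ln\big(2+\nu/(R\sqrt d)\big)}\Big\}\Big).$$
An inventory problem attains this order for all $\nu,d\ge2$ and $R\ge1$.

## 1 Introduction

Deterministic bounds for a stochastic program are usually tightened by refining a partition of the support [1]. Conditional means give a lower bound, and bounds on the second stage dual variables give an upper bound [2]. Gose and Denton [3] strengthen the upper bound in three ways. They tighten the dual bounds on each cell, they restrict the recourse decisions as in [4], and they choose the representative outcome of each cell by optimization. In their experiments with 25 products, errors of 3 to 18 percent remain after about one to three hundred cells. Better splitting rules, better dual bounds, or a better use of the scenarios might all be expected to reduce such errors.

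This article proves limits on all three. Under the assumptions of Section 3, the limits hold for each instance separately. They therefore apply to easy instances, and to methods that are told in advance which cells or scenarios are best. They are expressed through one number, $\kappa$, which measures the error that a single random variable can cause.

The first result concerns partitions. With global dual bounds, the best upper bound from $\nu$ cells is within $\kappa\ln\nu$ of the optimized outcomes bound from one cell, whatever the dimension $d$. Tighter dual bounds and restricted recourse can change the starting point. On rectangular cells, however, they can lower it only to the value of the problem in which the random variables have the worst possible dependence. Further progress is again at most $\kappa\ln\nu$, and so is the progress of the lower bound.

The second result drops partitions. A method may evaluate the recourse function at any $\nu$ points and draw every conclusion that follows from convexity and the global dual bounds. We find the largest possible improvement on optimized outcomes, up to an absolute constant factor. For log-concave densities, an improvement of order $\kappa d$ takes exponentially many evaluations if they stay within a bounded number of scale lengths of each other. It takes linearly many wherever they are placed.

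Section 2 discusses earlier work, and Section 3 gives the model. Sections 4 and 5 treat partitions and general evaluations. Section 6 shows that the results are sharp for an inventory problem with downward substitutions, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Literature Review

Convergence of partition refinement was established by Birge and Wets [5]. Birge and Wallace [6] introduced separable piecewise linear upper bounds, and [7] is a recent survey of bounding techniques. For dual variables with values in $\{0,1\}$, the one-cell optimized outcomes bound has the form used by Meilijson and Nádas [8] for project networks, where it equals the value under worst-case dependence. The difference between that value and the value under independence is studied in [9]. Polyhedral cells adapted to the dual feasible set can make the lower bound exact at a given first stage solution [10, 11].

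Three kinds of negative results precede ours.

- Gose and Denton [3, Propositions 2 and 3] show that the error of their basic bound is of order $1/\nu$ for a newsvendor with one uniform demand. Quantization theory gives the corresponding order $\nu^{-1/d}$ for fixed $d$ and large $\nu$ [12]. These statements concern the error term alone. Optimized outcomes trade that term against the recourse cost.
- Hinrichs, Novak and Woźniakowski [13] show that integrating bounded convex functions takes exponentially many evaluations in the worst case. Like them, we use the largest convex function consistent with the evaluations.
- Solving two-stage problems to high accuracy is #P-hard [14, 15].

These results do not say what bound can be reached on a given instance.

Our proofs reduce that question to one about overfitting in quantile regression, and they borrow from statistics. The three rates we obtain parallel Tsybakov's rates for model selection, convex and linear aggregation [16]. Proposition 1 verifies, with a sharp constant, what [17] calls the central condition. We also use Knight's decomposition of the quantile loss [18], the count of interpolated observations as degrees of freedom [19], and Maurey's sampling argument [20]. Our condition on the densities is an isoperimetric comparison with the logistic distribution; see [21].

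To our knowledge, the contributions here are new: limits on deterministic bounds that hold instance by instance, the dimension-free law $\kappa\ln\nu$ with its best constant, and the matching rates for general evaluations.

## 3 Two-stage Stochastic Linear Program

We minimize $z(x)=cx+E[Q(x,h)]$ over a nonempty set $X$, which may include integer restrictions. The recourse cost is $Q(x,h)=v(h-Tx)$, where
$$v(s)=\min\{qy: Wy=s,\ y\ge0\}=\max\{\pi s:\pi W\le q\},\qquad s\in\mathbb R^{m_2}.$$
The data $T$, $W$ and $q$ are fixed. As in [3, Section 5.1], the dual feasible set is nonempty and satisfies finite *global bounds* $\pi^{LB}\le\pi\le\pi^{UB}$. Let $\Delta_i=\pi_i^{UB}-\pi_i^{LB}$.

The entries $h_1,\dots,h_d$ are independent, and the other entries of $h$ are constant. Throughout, each random entry has a distribution function $F_i$ and a density $f_i$ such that
$$F_i(t)\,(1-F_i(t))\le\beta_i f_i(t)\quad\text{for almost every }t. \tag{1}$$
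We call $\beta_i$ the *scale* of $h_i$, and set
$$\kappa=\max_{i\le d}\Delta_i\beta_i .$$
We assume $\kappa>0$. Condition (1) implies exponentially decaying tails, so $\bar h=E[h]$ is finite.

A uniform distribution on an interval of length $w$ satisfies (1) with $\beta=w/4$. Every log-concave density, including the normal, satisfies it with $\beta=1/\sup f$. Indeed, $f(F^{-1}(u))$ is concave in $u$ [22], so it is at least $\min\{u,1-u\}\sup f$. The untruncated lognormal distribution does not satisfy (1).

Define
$$\phi(s)=\sum_{i=1}^{m_2}\big(\pi_i^{UB}[s_i]^+-\pi_i^{LB}[-s_i]^+\big).$$
An optimal dual solution at $h$ is feasible at any other outcome $r$, so
$$Q(x,h)\le Q(x,r)+\phi(h-r). \tag{2}$$

Three values will serve as references. They are the mean value bound, the value under worst-case dependence, and the one-cell optimized outcomes bound:
$$\begin{aligned}
z^{MV}(x)&=cx+Q(x,\bar h),\\
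z^{WC}(x)&=cx+\sup_{\tilde h}E[Q(x,\tilde h)],\\
z^{OO}(x)&=cx+\inf_{r\in\mathbb R^{m_2}}\{Q(x,r)+E[\phi(h-r)]\}.
\end{aligned}$$
The supremum is over random vectors with the same one-dimensional marginals as $h$. In [3, Section 4.2], $r$ is confined to the box supporting $h$. This gives the same value, because by (2) projecting $r$ onto that box does not increase the objective.

Jensen's inequality and (2) give
$$z^{MV}(x)\le z(x)\le z^{WC}(x)\le z^{OO}(x).$$
We write $z^{MV}$, $z^*$, $z^{WC}$ and $z^{OO}$ for the infima over $X$, and assume they are finite.

## 4 Limits of Sequential Bounding

For $\tau\in[0,1]$, let $\rho_\tau(t)=\tau[t]^++(1-\tau)[-t]^+$ be the newsvendor loss. For a vector $\tau\in[0,1]^d$, let
$$I=\{i\le d:\ 0<\tau_i<1,\ \Delta_i>0\},\qquad r_i^*=F_i^{-1}(\tau_i)\ \text{ for } i\in I,$$
and define
$$Z_\tau(r)=\sum_{i\in I}\Delta_i\big(\rho_{\tau_i}(h_i-r_i^*)-\rho_{\tau_i}(h_i-r_i)\big).$$
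This is the amount by which the order quantities $r$ happen to beat the optimal quantities $r^*$ in a collection of independent newsvendor problems.

**Proposition 1.** *For every $\tau$ and $r$, $E[\exp(Z_\tau(r)/\kappa)]\le1$. Consequently, for any fixed vectors $r^1,\dots,r^N$,*
$$E\Big[\max_{k\le N}Z_\tau(r^k)\Big]\le\kappa\ln N.$$

*Proof.* See Appendix A. □

The next proposition shows that these newsvendor problems control every recourse problem.

**Proposition 2.** *For each $x$ there is a $\tau\in[0,1]^d$ such that every nonempty compact set $K\subset\mathbb R^{m_2}$ satisfies*
$$cx+E\Big[\min_{r\in K}\{Q(x,r)+\phi(h-r)\}\Big]\ \ge\ z^{OO}(x)-E\Big[\max_{r\in K}Z_\tau(r)\Big].$$

*Proof.* Both $Q(x,r)$ and $E[\phi(h-r)]$ are finite convex functions of $r$, and their sum is bounded below by (2). By Fenchel's duality theorem [23, Theorem 31.1], there is a row vector $\bar\pi$ with
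$$z^{OO}(x)=cx+\alpha+\inf_r\{E[\phi(h-r)]+\bar\pi r\},\qquad \alpha=\inf_r\{Q(x,r)-\bar\pi r\}.$$
Both infima are finite, which forces $\pi^{LB}\le\bar\pi\le\pi^{UB}$. Write $\bar\pi_i=\pi_i^{UB}-\tau_i\Delta_i$ with $\tau_i\in[0,1]$. Then
$$\phi(s)=\bar\pi s+\sum_i\Delta_i\rho_{\tau_i}(s_i).$$
The infimum of $\Delta_iE[\rho_{\tau_i}(h_i-r_i)]$ over $r_i$ is attained at $r_i^*$ if $i\in I$, and is zero otherwise. Hence
$$z^{OO}(x)=cx+\alpha+\bar\pi\bar h+\sum_{i\in I}\Delta_iE[\rho_{\tau_i}(h_i-r_i^*)].$$
For all $h$ and $r$ we also have
$$Q(x,r)+\phi(h-r)\ge\alpha+\bar\pi h+\sum_{i\in I}\Delta_i\rho_{\tau_i}(h_i-r_i).$$
Minimize over $K$ and take expectations. □

Let $S^1,\dots,S^\nu$ be a measurable partition of the support, with probabilities $p^k>0$ and outcomes $r^k$. With global dual bounds, the upper bound of [3, Proposition 1] is
$$U=cx+\sum_{k=1}^\nu p^k\,E\big[Q(x,r^k)+\phi(h-r^k)\mid h\in S^k\big]. \tag{3}$$

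**Corollary 1.** *For every $x$, every partition into $\nu$ cells and every choice of outcomes, the bound (3) satisfies*
$$U\ge z^{OO}(x)-\kappa\ln\nu .$$

*Proof.* The bound is at least the left side of Proposition 2 with $K=\{r^1,\dots,r^\nu\}$. Apply Proposition 1. □

### 4.1 Tighter Dual Bounds and Restricted Recourse

A *separable bound with $\nu$ cells* is a number
$$U=cx+\sum_{k=1}^\nu p^k\sum_{i=1}^d E\big[g_i^k(h_i)\mid h\in S^k\big],$$
where the conditional expectations are finite and $\sum_i g_i^k(h_i)\ge Q(x,h)$ throughout some axis-parallel box containing $S^k$. The box may be unbounded.

For random right hand sides, all the upper bounds of [3] have this form. Their cells are boxes. On each cell they use (2), with dual bounds valid on that cell, either for $Q$ or for a restricted recourse function $\widetilde Q\ge Q$. The definition therefore allows exact solutions of the bounds nonlinear programs of [3, Section 5], any restriction of the recourse, and any outcomes. It also includes (3), and the bounds of [6] applied to rectangular cells.

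**Proposition 3.** *Every separable bound with $\nu$ cells satisfies*
$$U\ge z^{WC}(x)-\kappa\ln\nu .$$

*Proof.* See Appendix B. □

A one-cell separable bound depends only on the marginals, so it cannot be less than $z^{WC}(x)$. Proposition 3 says that $\nu$ cells recover at most $\kappa\ln\nu$ of the benefit of independence.

### 4.2 The Lower Bound

Let $\bar h^k=E[h\mid h\in S^k]$. The partitioned mean value problem minimizes
$$z^\nu(x)=cx+\sum_kp^kQ(x,\bar h^k).$$
Denote its optimal value by $z^{\nu*}$.

**Proposition 4.** *If the cells are axis-parallel boxes, then $z^\nu(x)\le z^{MV}(x)+\kappa\ln\nu$ for every $x$.*

*Proof.* See Appendix C. □

**Corollary 2.** *Suppose sequential bounding uses $\nu$ rectangular cells and any separable upper bound $U$, computed at any $x\in X$. Whatever the splitting rule,*
$$U-z^{\nu*}\ \ge\ z^{WC}-z^{MV}-2\kappa\ln\nu .$$
*If $U$ has the form (3), then $z^{WC}$ can be replaced by $z^{OO}$.*

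*Proof.* Take infima over $X$ in Proposition 4, and use Proposition 3 or Corollary 1. □

## 5 Bounds from Arbitrary Evaluations

The bound (3) compares each realization with one scenario. Other bounds, such as that of Edmundson and Madansky, compare it with a convex combination of scenarios. We now allow all such uses of the scenarios.

Suppose a method knows $c$, $X$, $T$, the distribution of $h$ and the global dual bounds. It obtains the value and an optimal dual solution at right hand sides $s^1,\dots,s^\nu$, chosen in any way. Call $U$ an *evaluation bound* if it remains an upper bound on the optimal value when $v$ is replaced by any polyhedral convex function that

- has all its subgradients between $\pi^{LB}$ and $\pi^{UB}$, and
- has the observed values and subgradients at $s^1,\dots,s^\nu$.

No other property of $v$ is available to the method. In particular, it may not assume positive homogeneity, which fails when the second stage has further constraints with fixed right hand sides.

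The largest such function is
$$\hat v(s)=\min\Big\{\sum_k\lambda_kv(s^k)+\phi\Big(s-\sum_k\lambda_ks^k\Big):\ \lambda\ge0,\ \sum_k\lambda_k=1\Big\}. \tag{4}$$
To see this, note that convexity and the subgradient bounds place every consistent function, including $v$, below $\hat v$. Also $\hat v(s^k)\le v(s^k)$. Thus $\hat v$ touches $v$ from above at each $s^k$ and inherits its subgradients there. Finally, $\hat v$ is polyhedral and convex, and $\hat v(s)\le\hat v(s')+\phi(s-s')$ gives the required subgradient bounds.

The best evaluation bound is therefore
$$\hat z=\inf_{x\in X}\{cx+E[\hat v(h-Tx)]\}.$$
Equation (4) is itself a linear recourse problem, with one additional deterministic row.

For $R\ge1$, say that the evaluations have *spread at most $R$* if
$$\max_ks_i^k-\min_ks_i^k\le4R\beta_i\qquad\text{for all }i\le d.$$
For uniform distributions with $\beta=w/4$, scenarios in the support at a fixed $x$ have spread at most 1. Define
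$$\Psi=R\sqrt{d\,\ln\Big(2+\frac{\nu}{R\sqrt d}\Big)} .$$

**Proposition 5.** *Every evaluation bound from $\nu$ evaluations satisfies*
$$U\ge z^{OO}-\kappa\min\{\nu-1,\ d\}.$$
*If also $f_i\le1/\beta_i$ for all $i\le d$, and the evaluations have spread at most $R$, then*
$$U\ge z^{OO}-60\,\kappa\Psi .$$

*Proof.* See Appendix D. □

The extra density condition holds for the uniform and log-concave scales given in Section 3. Solving the two inequalities for $\nu$ gives the following.

**Corollary 3.** *Suppose an evaluation bound satisfies $U\le z^{OO}-\delta\kappa d$ for some $\delta>0$. Then $\nu\ge1+\delta d$. Under the additional hypotheses of Proposition 5,*
$$\nu\ge R\sqrt d\,\Big(\exp\Big(\frac{\delta^2d}{3600R^2}\Big)-2\Big).$$

## 6 Inventory Planning with Downward Substitutions

Consider the model of [3, Section 6.1] with $d$ products. Suppose all stock $x$ is held as product 1 and substitution is free. Let the unit shortage cost be $\tau\in(0,1)$ and the unit holding cost be $1-\tau$. The recourse cost is then
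$$Q(x,h)=\rho_\tau(h_1+\dots+h_d-x).$$

We call this the *pooled instance*, with $c=0$, $X=\mathbb R$ and identically distributed demands. In the notation of Section 3,
$$v(s)=\rho_\tau(s_1+\dots+s_d-s_{d+1}).$$
The exact global bounds for the demand rows are $[\tau-1,\tau]$, so $\Delta_i=1$. Translating the demands only translates $x$.

Let $r^*$ be the $\tau$-quantile of demand. Taking $x=dr^*$ and every $r_i=r^*$ bounds $z^{OO}$ from above. Making all demands equal bounds $z^{WC}$ from below by the same number. Hence
$$z^{WC}=z^{OO}=d\,E[\rho_\tau(h_1-r^*)].$$

For uniform demand and $\tau=1/2$, this value is $\kappa d/2$, whereas $z^*\le\kappa\sqrt{d/3}$. With $d=100$, the one-cell bound is $50\kappa$ and the optimal value is below $6\kappa$. By Proposition 3, a separable bound needs more than $7\times10^{10}$ cells to reach even $25\kappa$.

### 6.1 Sharpness for Partitions

Let $M_\nu$ be the expected maximum of $\nu$ independent standard normal variables. Recall that $M_\nu^2/(2\ln\nu)\to1$.

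**Proposition 6.** *In the pooled instance, let demand have a finite mean and a density $f$ that is continuous and positive at $r^*$. Condition (1) is not required. Fix $\nu\ge2$. As $d\to\infty$ through powers of two, there are bounds $U_d$ of the form (3), with at most $\nu$ cells, such that*
$$z^{OO}-U_d\ \longrightarrow\ \frac{\tau(1-\tau)}{f(r^*)}\cdot\frac{M_\nu^2}{2}.$$

*Proof.* See Appendix E. □

Suppose $f$ is supported on an interval, is continuous and positive in its interior, and has a finite mean. Consider all instances with this marginal and $\Delta_i\le1$. Varying $\tau$ and letting $\nu$ grow shows that the best coefficient of $\ln\nu$ in Corollary 1 and Proposition 3 is exactly
$$\sup_t\frac{F(t)(1-F(t))}{f(t)},$$
with the supremum taken over that interior. If it is infinite, no finite coefficient works. The cells in this construction are not boxes, and we do not claim that the coefficient is best for rectangular partitions.

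### 6.2 Sharpness for Evaluations

**Proposition 7.** *There is an absolute constant $c_0>0$ with the following property. Consider the pooled instance with $\tau=1/2$ and uniform demand, with $\beta_i=w/4$. For all $d\ge2$, $\nu\ge2$ and $R\ge1$, some set of at most $\nu$ evaluations with spread at most $R$ gives*
$$\hat z\le z^{OO}-c_0\,\kappa\min\{\nu,\ d,\ \Psi\}.$$

*Proof.* See Appendix F. □

Propositions 5 and 7 agree up to an absolute factor for all values of the three parameters. They also show that convex combinations of scenarios can be exponentially more effective than cells. On this instance, about $\sqrt d$ scenarios in the support give an improvement of order $\kappa\sqrt d$. A separable bound needs $\exp(\Omega(\sqrt d))$ cells to do the same.

## 7 Conclusions

For independent right hand sides satisfying (1), the one-cell optimized outcomes bound is hard to improve. With global dual bounds, subexponentially many cells change it by $o(\kappa d)$ on every instance. For log-concave densities, the same holds for subexponentially many evaluations of bounded spread. On rectangular cells, tighter dual bounds and restricted recourse can recover at most the further amount $z^{OO}-z^{WC}$.

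The hypotheses also indicate where larger gains must come from. One source is oblique cells with their own dual bounds: two half-spaces remove the entire error of the pooled instance at a given $x$. Others are evaluations far outside the support, and nonseparable majorants derived from the recourse matrix. Our results place no limit on statistical bounds. The best constant for rectangular cells, and the correct rates for heavy-tailed demand, remain open.

## A Proof of Proposition 1

Fix $i\in I$ and drop the index. For every $r$,
$$\rho_\tau(h-r^*)-\rho_\tau(h-r)=\int_{r^*}^{r}\big(1\{h>s\}-(1-\tau)\big)\,ds. \tag{5}$$

Suppose $t=r-r^*\ge0$. Then (5) equals $Y-(1-\tau)t$, where $Y=\min\{[h-r^*]^+,t\}$. To the right of $r^*$ we have $F\ge\tau$, so (1) gives $(1-F)'\le-\tau(1-F)/\beta$ almost everywhere. Therefore
$$1-F(r^*+s)\le(1-\tau)e^{-\tau s/\beta}\qquad(s\ge0).$$
It follows that
$$\begin{aligned}
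E[e^{Y/\beta}]&=1+\frac1\beta\int_0^te^{s/\beta}\big(1-F(r^*+s)\big)\,ds\\
&\le1+\frac{1-\tau}\beta\int_0^te^{(1-\tau)s/\beta}\,ds=e^{(1-\tau)t/\beta}.
\end{aligned}$$
Thus the exponential of $1/\beta$ times (5) has mean at most one. The case $r<r^*$ follows by replacing $h$ with $-h$ and $\tau$ with $1-\tau$.

Since $\Delta\beta/\kappa\le1$, Jensen's inequality gives the same conclusion with $\Delta/\kappa$ in place of $1/\beta$. Multiplying over the independent coordinates proves the first claim. For the second,
$$\exp\Big(\frac1\kappa E\big[\max_kZ_\tau(r^k)\big]\Big)\le\sum_kE\big[e^{Z_\tau(r^k)/\kappa}\big]\le N.$$

## B Proof of Proposition 3

For a distribution function $F$ with mean $m_F$, the optimal newsvendor cost is
$$D_F(\tau)=\inf_r\int\rho_\tau(t-r)\,dF(t)=\int_\tau^1F^{-1}(u)\,du-(1-\tau)m_F .$$
It is zero for $\tau\in\{0,1\}$, and is attained at a $\tau$-quantile otherwise.

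Let $F_i^k$ be the conditional distribution function of $h_i$ on $S^k$. Fix $\tau\in[0,1]^d$, and for $i\in I$ let $r_i^k$ be a $\tau_i$-quantile of $F_i^k$. By Proposition 1,
$$\sum_{i\le d}\Delta_i\Big(D_{F_i}(\tau_i)-\sum_kp^kD_{F_i^k}(\tau_i)\Big)=\sum_kE\big[1\{h\in S^k\}Z_\tau(r^k)\big]\le\kappa\ln\nu. \tag{6}$$

Now let $\tilde h$ have the same marginals as $h$. Let $\pi$ be an optimal dual vertex at $\tilde h-Tx$, with ties broken in a fixed order. After enlarging the probability space, we can write
$$\pi_i=\pi_i^{LB}+\Delta_iG_i(V_i)\qquad(i\le d),$$
where each $V_i$ is uniform on $(0,1)$ and each $G_i:(0,1)\to[0,1]$ is nondecreasing. The $V_i$ may be dependent.

Each $G_i$ agrees almost everywhere with the distribution function of a random variable $\tau_i\in[0,1]$. For any $F$ with a finite mean, Fubini's theorem gives
$$E[\pi_iF^{-1}(V_i)]=E[\pi_i]\,m_F+\Delta_iE[D_F(\tau_i)]. \tag{7}$$
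Among all couplings of two given distributions, the comonotone one maximizes the expected product. Hence
$$E[\pi_i\tilde h_i]\le E[\pi_iF_i^{-1}(V_i)]. \tag{8}$$

Define $\tilde h^k$ by $\tilde h_i^k=(F_i^k)^{-1}(V_i)$ for $i\le d$, leaving the constant entries unchanged. This vector has the conditional marginals of cell $k$, so it lies almost surely in the box associated with $S^k$. Therefore
$$\sum_iE[g_i^k(h_i)\mid h\in S^k]\ \ge\ E[Q(x,\tilde h^k)]\ \ge\ E[Q(x,\tilde h)]+E[\pi(\tilde h^k-\tilde h)],$$
where the second inequality is dual feasibility of $\pi$.

Multiply by $p^k$, sum over $k$, and use (7) and (8). The terms involving means cancel, since $\sum_kp^km_{F_i^k}=m_{F_i}$. We obtain
$$U\ge cx+E[Q(x,\tilde h)]-E\Big[\sum_{i\le d}\Delta_i\Big(D_{F_i}(\tau_i)-\sum_kp^kD_{F_i^k}(\tau_i)\Big)\Big].$$
Inequality (6) holds for every value of $\tau$, so the last expectation is at most $\kappa\ln\nu$. Take the supremum over $\tilde h$.

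## C Proof of Proposition 4

For $i\le d$, let $A_i$ be the union of the cells with $\bar h_i^k>\bar h_i$. By (2) and $\sum_kp^k\bar h^k=\bar h$,
$$z^\nu(x)-z^{MV}(x)\le\sum_{i\le d}\Delta_i\sum_kp^k[\bar h_i^k-\bar h_i]^+=\sum_{i\le d}\Delta_i\operatorname{Cov}\big(h_i,1\{h\in A_i\}\big). \tag{9}$$

Fix $i$ and condition on the other coordinates, $h_{-i}$. Let $a$ be the conditional probability of $A_i$. The conditional covariance of $1\{h_i>t\}$ and $1\{h\in A_i\}$ is at most
$$\min\{aF_i(t),\ (1-a)(1-F_i(t))\}.$$
Integrate over $t$, apply (1), and substitute $u=F_i(t)$. The conditional covariance of $h_i$ and $1\{h\in A_i\}$ is then at most
$$\beta_i\Big(\int_0^{1-a}\frac{a\,du}{1-u}+\int_{1-a}^1\frac{(1-a)\,du}{u}\Big)=\beta_i\Big(a\ln\frac1a+(1-a)\ln\frac1{1-a}\Big).$$

The last factor is the entropy of $1\{h\in A_i\}$ under the conditional distribution. This indicator is a function of the cell index, so its entropy is at most that of the index. Also, the conditional mean of $h_i$ is constant, so the conditional covariances average to the covariance in (9).

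Let $p_i^k$ be the probability of the $i$th side of $S^k$, so that $p^k=\prod_ip_i^k$. On $S^k$, the conditional probability of that cell given $h_{-i}$ is $p_i^k$. Hence
$$\operatorname{Cov}\big(h_i,1\{h\in A_i\}\big)\le\beta_i\sum_kp^k\ln\frac1{p_i^k}.$$
The right side of (9) is therefore at most $\kappa\sum_kp^k\ln(1/p^k)\le\kappa\ln\nu$.

## D Proof of Proposition 5

Fix $x$, and let $K$ be the convex hull of the points $r^k=s^k+Tx$. By (4) and convexity of $v$,
$$\hat v(h-Tx)\ge\min_{r\in K}\{Q(x,r)+\phi(h-r)\}.$$
By Proposition 2, it suffices to bound
$$\Gamma=E\Big[\max_{r\in K}Z_\tau(r)\Big]$$
uniformly in $x$ and $\tau$.

**The dimension bound.** For $\varepsilon>0$, let $\hat r(h)$ be the unique maximizer of $Z_\tau(r)-\varepsilon\|r\|_2^2$ over $K$. Fix $i\in I$ and $h_{-i}$. After the other coordinates of $r$ are optimized out, $\hat r_i$ minimizes
$$J(t)+\Delta_i\rho_{\tau_i}(h_i-t)$$
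over a compact interval. Here $J$ is lower semicontinuous, strictly convex, and does not depend on $h_i$.

Let $a$ minimize $J(t)+\Delta_i(1-\tau_i)t$, and let $b$ minimize $J(t)-\Delta_i\tau_it$. Then $a\le b$. Up to constants, the objective equals the first of these functions for $t\ge h_i$ and the second for $t\le h_i$. It follows that $\hat r_i$ is the projection of $h_i$ onto $[a,b]$.

The integrand in (5) is nonincreasing in $s$. So the $i$th term of $Z_\tau(\hat r)$ is at most
$$\Delta_i\big(1\{h_i>r_i^*\}-(1-\tau_i)\big)(\hat r_i-r_i^*).$$
The expectation of this quantity given $h_{-i}$ is
$$\begin{aligned}
\Delta_i\int_a^b\big(\min\{F_i(t),\tau_i\}-\tau_iF_i(t)\big)\,dt
&\le\Delta_i\int_a^bF_i(t)(1-F_i(t))\,dt\\
&\le\kappa\,P\{\hat r_i=h_i\mid h_{-i}\}.
\end{aligned}$$
Thus $E[Z_\tau(\hat r)]$ is at most $\kappa$ times the expected number of $i\in I$ with $\hat r_i=h_i$.

The projection of $K$ onto any $\nu$ random coordinates has dimension at most $\nu-1$, and so has probability zero. Almost surely, therefore, at most $\min\{\nu-1,d\}$ of these equalities hold. Letting $\varepsilon\to0$ gives
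$$\Gamma\le\kappa\min\{\nu-1,d\}.$$

**The spread bound.** Now let $\hat r=\sum_k\lambda_k(h)r^k$ be a measurable maximizer of $Z_\tau$ over $K$. Given $h$, draw $j$ points independently from $r^1,\dots,r^\nu$ with probabilities $\lambda(h)$, and let $\tilde r$ be their average. This average belongs to a fixed set of $N$ points, where
$$\ln N\le\ln\binom{\nu+j-1}{j}\le j\big(1+\ln(1+\nu/j)\big).$$
By Proposition 1, $E[Z_\tau(\tilde r)]\le\kappa\ln N$.

It remains to bound the loss from replacing $\hat r$ by $\tilde r$. Put
$$\theta=\frac{2R}{\sqrt j},\qquad \sigma_i=\theta\beta_i,\qquad \zeta_i=\tilde r_i-\hat r_i,\qquad w_i=h_i-\hat r_i .$$
Given $h$, the variable $\zeta_i$ has mean zero and variance at most $\sigma_i^2$. Hoeffding's lemma gives $E[e^{\pm\zeta_i/\sigma_i}\mid h]\le e^{1/2}$.

The difference $\rho_{\tau_i}(w_i-\zeta_i)-\rho_{\tau_i}(w_i)$ is a multiple of $\zeta_i$ plus $[\pm\zeta_i-|w_i|]^+$, where the multiple and the sign depend only on $w_i$. Using $[t]^+\le\sigma_ie^{t/\sigma_i-1}$, we get
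$$E[\rho_{\tau_i}(w_i-\zeta_i)-\rho_{\tau_i}(w_i)\mid h]\le\sigma_ie^{-1/2}e^{-|w_i|/\sigma_i}.$$

Define $Y_i(r)=\exp(-|h_i-r_i|/\sigma_i)$. Since $E[|\zeta_i|\mid h]\le\sigma_i$, Jensen's inequality gives
$$E[Y_i(\tilde r)\mid h]\ge e^{-1}e^{-|w_i|/\sigma_i}.$$
As $\Delta_i\sigma_i\le\kappa\theta$, it follows that
$$\Gamma-E[Z_\tau(\tilde r)]\le\sqrt e\,\kappa\theta\,E\Big[\sum_{i\in I}Y_i(\tilde r)\Big].$$

For fixed $r$, the $Y_i(r)$ are independent and lie in $[0,1]$. Their means are at most $2\sigma_i\sup f_i\le2\theta$. Hence
$$E\Big[\exp\Big(\sum_{i\in I}Y_i(r)\Big)\Big]\le\exp\big(2(e-1)\theta d\big).$$
Taking the maximum over the $N$ possible averages, as in Appendix A, gives
$$E\Big[\sum_{i\in I}Y_i(\tilde r)\Big]\le\ln N+2(e-1)\theta d.$$
Altogether,
$$\Gamma\le\kappa\big((1+2\theta)\ln N+6\theta^2d\big). \tag{10}$$

If $\Psi>d$, the dimension bound finishes the proof. Otherwise, put
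$$\eta=\frac{\nu}{R\sqrt d},\qquad \ell=\ln(2+\eta),\qquad j=\big\lceil R\sqrt{d/\ell}\,\big\rceil .$$
Since $R^2\ell\le d$, we have $R^2\le j\le2R\sqrt{d/\ell}$. Thus $\theta\le2$ and $\theta^2d\le4\Psi$. Also
$$1+\nu/j\le1+\eta\sqrt\ell\le(2+\eta)^2,$$
and $\ell\ge\ln2$, so $\ln N\le3.5\,j\ell\le7\Psi$. Substituting in (10) gives $\Gamma\le59\kappa\Psi$.

## E Proof of Proposition 6

Let $d>\nu$ be a power of two. The Sylvester–Hadamard matrix supplies orthogonal vectors $\sigma^1,\dots,\sigma^\nu\in\{-1,1\}^d$, each with coordinate sum zero. For a constant $a>0$, take
$$x=dr^*,\qquad r_i^k=r^*+\frac{a\sigma_i^k}{\sqrt d}\quad(i\le d),$$
and leave the constant entry unchanged. Then $Q(x,r^k)=0$ for every $k$. Assign each $h$ to the first index that maximizes $Z_\tau(r^k)$. The bound (3) becomes
$$U_d=z^{OO}-E\big[\max_kZ_\tau(r^k)\big].$$

By (5),
$$Z_\tau(r^k)=\frac a{\sqrt d}\sum_i\sigma_i^k\big(1\{h_i>r^*\}-(1-\tau)\big)-\sum_iB_i^k,$$
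where
$$B_i^k=\int_{r^*}^{r_i^k}\big(1\{h_i>r^*\}-1\{h_i>s\}\big)\,ds.$$
For each $k$, the $B_i^k$ are independent and lie in $[0,a/\sqrt d]$. Their means are $(f(r^*)+o(1))a^2/(2d)$, uniformly in $i$. The variance of their sum is at most $a/\sqrt d$ times its mean, so the sum converges in $L^2$ to $f(r^*)a^2/2$.

By orthogonality and the multivariate central limit theorem, the $\nu$ linear terms converge jointly to independent centered normal variables with variance $a^2\tau(1-\tau)$. Their second moments are bounded, so the expected maxima converge as well. Therefore
$$z^{OO}-U_d\to a\sqrt{\tau(1-\tau)}\,M_\nu-\tfrac12f(r^*)a^2 .$$
Choose $a=\sqrt{\tau(1-\tau)}\,M_\nu/f(r^*)$.

## F Proof of Proposition 7

After translating and rescaling, demand is uniform on $[-1,1]$. Then $\beta_i=\kappa=1/2$ and $z^{OO}=\kappa E\|h\|_1$, where $h$ now denotes the $d$ demands. Below, $c_1,c_2,\dots$ are positive absolute constants.

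**The evaluations.** Group the coordinates into $\lfloor d/2\rfloor$ pairs, and let $n=\lfloor\nu/2\rfloor$. Draw independent vectors $\sigma^1,\dots,\sigma^n$ by setting each pair to $(1,-1)$ or $(-1,1)$ with equal probability, independently. An unpaired coordinate is set to zero.

Evaluate the recourse problem at $x=0$ and the outcomes $\pm R\sigma^k$. These evaluations have spread at most $R$, and every value is zero. If $K$ is the convex hull of the outcomes, then (4) gives
$$z^{OO}-\hat z\ge\kappa\,E_h\Big[\max_{r\in K}\big(\|h\|_1-\|h-r\|_1\big)\Big]. \tag{11}$$
It suffices to bound the average of the right side over the vectors $\sigma^k$.

Let $b$ be the vector of signs of $h$. The magnitudes $|h_i|$ are uniform on $[0,1]$ and independent of $b$. With $t=b_ir_i$,
$$|h_i|-|h_i-r_i|=t-2[t-|h_i|]^+.$$
The mean of this over $|h_i|$ is at least $t-t^2$. So any choice of $r\in K$ that depends only on $b$ and the $\sigma^k$ bounds the average of (11) from below by
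$$\kappa\,E\big[b\cdot r-\|r\|_2^2\big]. \tag{12}$$

**The choice of $r$.** Define $\eta$ and $\ell$ as in Appendix D, and set
$$j=\min\{n,\lceil\Psi\rceil\},\qquad g=\lfloor n/j\rfloor .$$
Since $n\ge\nu/3$ and $\Psi>1$,
$$j\ge\min\{\nu/3,\Psi\},\qquad g\ge\max\Big\{1,\frac{\eta}{12\sqrt\ell}\Big\}.$$
The second inequality implies $\ln(2g)\ge c_1\ell$.

Let $J$ be the number of pairs on which $b$ has opposite signs. With probability at least $1/2$, we have $J\ge\lfloor d/2\rfloor/2\ge d/6$. Take $r=0$ when this fails. For the rest of the proof, condition on a $b$ for which it holds.

Each $b\cdot\sigma^k/2$ is a sum of $J$ independent random signs. Let $M$ be the expected maximum absolute value of $g$ independent such sums. We claim that
$$M\ge c_2\min\{\sqrt{d\ell},\ d\}. \tag{13}$$

To prove this, divide the $J$ signs into $m=\min\{J,\max\{1,\lfloor\log_{11}g\rfloor\}\}$ nearly equal blocks. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block length with probability at least $3/32>1/11$. So the whole sum is at least $\sqrt{Jm/8}$ with probability at least $11^{-m}$. Since $g\,11^{-m}\ge1/11$, one of the $g$ sums reaches this level with probability at least $1-e^{-1/11}$. Together with $J\ge d/6$ and $\ln(2g)\ge c_1\ell$, this gives (13).

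Form $j$ disjoint groups of $g$ vectors. From each group, select the first vector that maximizes $|b\cdot\sigma^k|$, and negate it if $b\cdot\sigma^k<0$. The selected vectors are independent and identically distributed. By symmetry, their mean is $(M/J)b_i$ on the coordinates of the $J$ opposite pairs, and zero elsewhere.

Let $r$ be $a$ times their average, where
$$a=\min\Big\{R,\ \frac J{4M},\ \frac{jM}{2d}\Big\}.$$
Then $r\in K$, because $a\le R$ and $0\in K$. Moreover,
$$E[b\cdot r\mid b]=2aM,\qquad E[\|r\|_2^2\mid b]\le a^2\Big(\frac{2M^2}J+\frac dj\Big)\le aM .$$
By (13), the difference is at least
$$aM=\min\Big\{RM,\ \frac J4,\ \frac{jM^2}{2d}\Big\}\ge c_3\min\{\nu,d,\Psi\}.$$
Substituting in (12) proves the proposition with $c_0=c_3/2$.
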